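\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{A Bernstein-type Inequality beyond $\cC$-Mixing,\\ with Optimal Exponents for Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernstein-type inequality of Hang and Steinwart requires correlations to decay against all integrable test functions. We prove an inequality that contains theirs, up to absolute constants, and that also applies when correlations decay only against bounded functions. For a Lipschitz map with decay of order $\exp(-bn^\gamma)$, the known large deviation bound under this weaker hypothesis is $\exp(-cn^{\gamma/(1+\gamma)})$. For $\gamma=1$ we replace $n^{1/2}$ by $n\exp(-C\sqrt{\log n})$. For $\gamma<1$ we obtain $n^\rho$, where $\rho\in(0,1)$ solves $\rho+1/\rho=1+1/\gamma$. Invariant measures built from linear codes show that both rates are optimal up to the constants. As an application, we derive an oracle inequality for empirical risk minimization.
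\end{abstract}

\section{Introduction}

Fast rates in non-parametric statistics usually rest on a concentration inequality that takes the variance into account, and Bernstein's inequality is the basic example. For dependent data, versions of it are available under strong mixing conditions \cite{MM,MPR09,MPR11}. The orbit of a dynamical system does not satisfy these conditions, because its initial state determines its future. What one typically knows instead is a rate for the decay of correlations.

Hang and Steinwart \cite{HS} showed that such a rate can suffice. They work with the $\cC$-mixing processes of Maume-Deschamps \cite{MD}. For a map $T$ with invariant measure $\mu$, their hypothesis reads
\begin{equation}\label{eq:L1}
|\cor(f,g\circ T^k)|\le c\,e^{-bk^\gamma}\,\|f\|_\cC\,\|g\|_{L_1(\mu)},
\end{equation}
where $\|\cdot\|_\cC$ is, for instance, a H\"older norm. Their main result is Bernstein's inequality with $n$ replaced by a multiple of $n/(\log n)^{2/\gamma}$. The power $2/\gamma$ was reduced to $1/\gamma$ by Blanchard and Zadorozhnyi \cite{BZ}, and also in \cite{YD}, where further variants of $\cC$-mixing are studied.

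The $L_1$-norm in \eqref{eq:L1} is a serious restriction, since it requires the system to lose its memory uniformly over almost all orbits. For non-uniformly expanding maps, the decay of correlations is normally proved with $\|g\|_\infty$ in its place. Much less is known to follow from this. Alves, Freitas, Luzzatto and Vaienti \cite{AFLV} bounded the probability of a fixed deviation of an ergodic average by $\exp(-cn^{\gamma/(2+\gamma)})$. Aimino and Freitas \cite{AF} improved the exponent to $\gamma/(1+\gamma)$ and asked whether it is optimal. To our knowledge this is the best exponent available without further structure, such as a Young tower. Even for exponential decay it equals only $1/2$.

In this work we prove a Bernstein-type inequality that covers both kinds of test functions. It uses blocks on several nested scales, and with one scale it gives back the theorem of \cite{HS}. More scales can be used whenever composition with $T$ is a bounded operator on $\cC$, as it is for Lipschitz maps and H\"older norms. For such systems, with decay against bounded functions only, we obtain the following.
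\begin{itemize}
\item For $\gamma=1$, Bernstein's exponent $x$ is replaced by $x\exp(-C\sqrt{\log x})$. Outside a narrow range of very large deviations, the inequality of \cite{HS} itself remains true, even with a single logarithm.
\item For $\gamma<1$, it is replaced by $x^\rho$, where $\rho+1/\rho=1+1/\gamma$. One has $\gamma/(1+\gamma)<\rho<\gamma$.
\item Neither rate can be improved, apart from the constants. For this class of systems, this settles the question of \cite{AF}.
\end{itemize}

The single blocking step is taken from \cite{MM,HS}. Recursive estimates of Laplace transforms on blocks with gaps were used by Merlev\`ede, Peligrad and Rio \cite{MPR09,MPR11}. Their mixing conditions let a gap decouple blocks of any length, whereas here a gap of length $k$ only decouples a block of length about $k^\gamma$. This constraint produces the new exponents. Our lower bound uses the polynomial construction of $k$-wise independent variables \cite{Joffe}, in a causal form reminiscent of tree codes \cite{Schulman}. Stationary processes with limited independence have served as counterexamples before, see \cite{Bradley,Flaminio}.

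Section \ref{sec:mix} introduces the processes we study. Section \ref{sec:main} states the inequalities and their optimality, and compares them with earlier bounds. Section \ref{sec:learn} contains the application to learning, and Section \ref{sec:proofs} contains the proofs.

\section{Weakly $\cC$-mixing processes}\label{sec:mix}

We keep the setting of \cite{HS}. Let $\|\cdot\|$ be a semi-norm on a vector space $\cC(Z)$ of bounded measurable functions on a measurable space $Z$, and put $\|f\|_\cC:=\|f\|_\infty+\|f\|$. We assume that $f\in\cC(Z)$ implies $e^f\in\cC(Z)$ and
\begin{equation}\label{eq:exp}
\|e^f\|\le\|e^f\|_\infty\|f\|.
\end{equation}
The zero semi-norm, the H\"older semi-norms and the total variation have this property \cite[Section 2]{HS}.

Let $\mathcal Z=(Z_i)_{i\ge0}$ be a stationary $Z$-valued process on $(\Omega,\mathcal A,\mu)$, and let $P$ be the law of $Z_0$. We write $\cor(\psi,\varphi):=\E\psi\varphi-\E\psi\,\E\varphi$.

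\begin{definition}
Let $(d_k)$ and $(\eta_k)$ be non-negative sequences. We call $\mathcal Z$ weakly $\cC$-mixing with rates $(d_k,\eta_k)$ if
\begin{equation}\label{eq:weak}
|\cor(f\circ Z_i,\varphi)|\le\|f\|_\cC\bigl(d_k\|\varphi\|_{L_1(\mu)}+\eta_k\|\varphi\|_\infty\bigr)
\end{equation}
for all $f\in\cC(Z)$, $i\ge k\ge1$, and bounded $\sigma(Z_0,\dots,Z_{i-k})$-measurable $\varphi$. We call it time-reversed weakly $\cC$-mixing if \eqref{eq:weak} holds for all $f\in\cC(Z)$, $i\ge0$, $k\ge1$, and bounded $\sigma(Z_{i+k},Z_{i+k+1},\dots)$-measurable $\varphi$.
\end{definition}

The case $\eta_k=0$ is (time-reversed) $\cC$-mixing. The case $d_k=0$ includes all stationary $\alpha$-mixing processes, with $\eta_k=4\alpha(k)$. It also includes, in time-reversed form, the process $Z_i:=T^i$ of every dynamical system of the following kind.

\begin{assumption}\label{ass}
The map $T:\Omega\to\Omega$ preserves $\mu$, and there are constants $\Lambda\ge1$, $b,c>0$ and $\gamma\in(0,1]$ such that, for all $f\in\cC(\Omega)$, all bounded measurable $g$, and all $k\ge1$,
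\begin{gather}
f\circ T\in\cC(\Omega)\quad\text{and}\quad\|f\circ T\|_\cC\le\Lambda\|f\|_\cC,\label{eq:reg}\\
|\cor(f,g\circ T^k)|\le\eta_k\|f\|_\cC\|g\|_\infty,\qquad\eta_k:=c\exp(-bk^\gamma).\label{eq:Linf}
\end{gather}
\end{assumption}

\begin{example}
Condition \eqref{eq:reg} does not involve the measure. It holds for every Lipschitz map if $\|\cdot\|$ is a H\"older semi-norm, and for every interval map with finitely many monotone branches if $\|\cdot\|$ is the total variation. Condition \eqref{eq:Linf} follows from \eqref{eq:L1}. For H\"older functions, it is also known for Viana maps and for a family of intermittent maps with arbitrary $\gamma\in(0,1]$, see \cite[Section 2]{AF}. The former are smooth, and the latter are Lipschitz as maps of the circle.
\end{example}

\section{A Bernstein-type inequality}\label{sec:main}

Throughout this section, $h\in\cC(Z)$ satisfies
\[
\E_Ph=0,\qquad\|h\|\le A,\qquad\|h\|_\infty\le B,\qquad\E_Ph^2\le\sigma^2,
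\]
where $0<\sigma\le B$, and $S_n:=\sum_{i=0}^{n-1}h\circ Z_i$. We denote by $A_m$ any number for which there is an $h_m\in\cC(Z)$ with
\[
S_m=h_m\circ Z_0,\qquad\|h_m\|_\infty\le mB,\qquad\|h_m\|\le mA_m.
\]
For every process we may take $A_1=A$. Under \eqref{eq:reg} we may take $A_m=\Lambda^m(A+B)$ for all $m$.

\begin{definition}
A blocking scheme for $\tau\ge1$ consists of positive integers $J,m,a_1,\dots,a_J$ and numbers $1=Q_0\le Q_1\le\dots\le Q_J=\tau$ such that $Q_j/Q_{j-1}$ is an integer for $1\le j<J$. Its block lengths, spacings and loss factor are
\[
m_j:=m\,a_1\cdots a_{j-1}Q_{j-1},\qquad k_j:=a_jm_j\qquad(1\le j\le J),\qquad\kappa:=a_1\cdots a_J.
\]
\end{definition}

At level $j$, blocks of length $m_j$ are distributed cyclically over $a_j$ classes, so that consecutive blocks of one class start $k_j$ steps apart.

\begin{theorem}\label{thm:general}
Let $\mathcal Z$ be (time-reversed) weakly $\cC$-mixing with rates $(d_k,\eta_k)$. Fix a blocking scheme for $\tau\ge1$ such that $A_{m_1},\dots,A_{m_J}$ exist, and let $v>0$ satisfy $\E S_m^2\le mv^2$. Then, for all $n\ge1$,
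\begin{equation}\label{eq:general}
\mu\left(\frac{S_n}n>2v\sqrt{\frac{\kappa\tau}n}+\frac{2\kappa mB\tau}n\right)\le e^{\Delta-\tau},
\end{equation}
where
\[
\Delta:=\frac n{\kappa m}\sum_{j=1}^J\Bigl(1+\frac{A_{m_j}}B\Bigr)e^{2Q_{j-1}}\bigl(d_{k_j}+a_je^{Q_j}\eta_{k_j}\bigr).
\]
\end{theorem}

Our main result comes from optimizing the scheme. For $\gamma<1$, let $\rho\in(0,1)$ be the solution of
\begin{equation}\label{eq:rho}
\rho+\frac1\rho=1+\frac1\gamma.
\end{equation}
We also write $\ell(\eps):=\log(e(A+B)/\eps)$, $\ell_n:=\ell(B/n)$, and $\log_+:=\max\{\log,0\}$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there is a constant $C=C(b,c,\gamma,\Lambda)$ such that, for all $n\ge1$ and $0<\eps\le B$,
\begin{equation}\label{eq:main}
\mu\left(\frac{S_n}n\ge\eps\right)\le2\exp\left(-\frac12\,\Phi\Bigl(\frac{n\eps^2}{C\,\ell(\eps)^{1/\gamma}(\sigma^2+\eps B)}\Bigr)\right),
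\end{equation}
and, for all $n\ge1$ and $\tau\ge1$,
\begin{equation}\label{eq:main2}
\mu\left(\frac{S_n}n>2\sigma\sqrt{\frac{\Gamma_n(\tau)}n}+\frac{2B\,\Gamma_n(\tau)}n\right)\le2e^{-\tau}.
\end{equation}
Here
\[
\Phi(x):=\begin{cases}x^\rho,&\gamma<1,\\ x\,e^{-C\sqrt{\log_+x}},&\gamma=1,\end{cases}
\qquad
\Gamma_n(\tau):=\begin{cases}C\ell_n^{1/\gamma}\tau^{1/\rho},&\gamma<1,\\ C\ell_n\,\tau\,e^{C\sqrt{\log\tau}},&\gamma=1.\end{cases}
\]
\end{theorem}

For exponential decay, the loss can be moved out of the variance term altogether.

\begin{theorem}\label{thm:var}
Let Assumption \ref{ass} hold with $\gamma=1$, and let $v>0$ satisfy $v^2\ge\sup_m\E S_m^2/m$. For every $\xi>0$ there is a constant $C_\xi=C_\xi(b,c,\Lambda)$ such that, for all $n\ge1$ and $\tau\ge1$,
\begin{equation}\label{eq:var}
\mu\left(\frac{S_n}n>C_\xi\Bigl(v\sqrt{\frac\tau n}+\frac{B\tau(\ell_n+\tau^\xi)}n\Bigr)\right)\le2e^{-\tau}.
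\end{equation}
One may always take $v^2=C(b,c)\,\sigma^2\ell(\sigma)$.
\end{theorem}

Suppose that $\tau^{1+2\xi}\le n\sigma^2/B^2$. Then $B\tau^{1+\xi}/n\le\sigma\sqrt{\tau/n}$ and $\ell(\sigma)\le\ell_n$, so the threshold in \eqref{eq:var} can be replaced by a constant multiple of
\[
\sigma\sqrt{\ell_n\tau/n}+B\ell_n\tau/n.
\]
In this range we thus get the inequality of \cite{HS}, with $\ell_n$ in place of $(\log n)^2$, without assuming \eqref{eq:L1}. The next theorem shows that some restriction of the range is necessary, and that $\Phi$ has the right order of growth.

\begin{theorem}\label{thm:lower}
Let $T$ be the shift on $\Omega=\{0,1\}^{\mathbb N_0}$, let $\|\cdot\|$ be the Lipschitz semi-norm for the metric $2^{-\min\{i:\,x_i\ne y_i\}}$, and let $h(x):=2x_0-1$. For every $\gamma\in(0,1]$ there are a probability measure $\mu$ satisfying Assumption \ref{ass} with this $\gamma$, and a constant $C$, such that $\E h=0$ and, for infinitely many $n$,
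\[
\mu(S_n=n)\ge\begin{cases}\exp(-Cn^\rho),&\gamma<1,\\ \exp\bigl(-n\,e^{-\sqrt{\log n}}\bigr),&\gamma=1.\end{cases}
\]
\end{theorem}

This optimality concerns the dependence on $n$ for fixed $\eps$. We do not determine the best constant in front of $\sqrt{\log n}$.

\begin{remark}\label{rem:inv}
Condition \eqref{eq:Linf} excludes non-trivial invertible maps, but contracting directions can be allowed. Let $\mathcal S\subset\mathcal A$ be a $\sigma$-algebra with $T^{-1}\mathcal S\subset\mathcal S$. Theorems \ref{thm:main} and \ref{thm:var} remain true if \eqref{eq:Linf} is assumed only for $\mathcal S$-measurable $g$, provided that
\begin{equation}\label{eq:stable}
\|f\circ T^k-\E(f\circ T^k\mid\mathcal S)\|_{L_1(\mu)}\le\eta_k\|f\|_\cC,\qquad f\in\cC(\Omega),\ k\ge1.
\end{equation}
One should think of $\mathcal S$ as generated by local stable leaves. Hypotheses of this form are used in \cite[Theorem 4.1]{AMM}.
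\end{remark}

We now relate these results to earlier inequalities.

\begin{example}
Let $\eta_k=0$ and $d_k=c\exp(-bk^\gamma)$ with any $\gamma>0$. The condition $n\ge n_0$ in \cite[Theorem 3.1]{HS} implies $11c(1+A/B)\le n^2$ and $3/b\le\log n$. Take $J=m=1$ and
\[
\kappa=a_1=\bigl\lceil(3b^{-1}\log n)^{1/\gamma}\bigr\rceil\le2(\log n)^{2/\gamma}.
\]
Then $\Delta\le e^2/11<\log2$. Hence Theorem \ref{thm:general} contains the theorem of \cite{HS} up to absolute constants, with no additional hypothesis. It also gives the power $1/\gamma$ of the logarithm found in \cite{BZ,YD}.
\end{example}

\begin{example}
Under \eqref{eq:Linf}, \cite[Theorem 2]{AF} bounds $\mu(|S_n|>n\eps)$ by $2\exp(-c_h(n\eps^2)^{\gamma/(1+\gamma)})$, which does not involve the variance. The same power of $n$ appears in \cite{MM} for $\alpha$-mixing processes, and it is what a scheme with $J=1$ yields. For fixed $\eps$, the exponents compare as follows.
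\[
\begin{array}{c|ccc}
&\gamma=1/2&\gamma=0.9&\gamma=1\\\hline
\text{\cite{AF}}&n^{1/3}&n^{0.473\dots}&n^{1/2}\\
\text{Theorem \ref{thm:main}}&n^{(3-\sqrt5)/2}&n^{0.717\dots}&n^{1-o(1)}
\end{array}
\]
The theorem in \cite{AF} needs the decay only for $f=h$. We use it for all $f\in\cC(\Omega)$, together with \eqref{eq:reg}. Both are available in the applications given in \cite{AF}.
\end{example}

\begin{example}
For systems with a Young tower whose return times have tails of order $\exp(-bn^\gamma)$, one has the stronger bound $\exp(-c_\eps n^\gamma)$, see \cite{CG} for $\gamma=1$ and \cite{CDM} for $\gamma<1$. We do not improve on these results where they apply. Theorem \ref{thm:lower} shows that they cannot be deduced from Assumption \ref{ass}.
\end{example}

\section{An Application to Statistical Learning}\label{sec:learn}

Suppose that we observe $(X_i,Y_i)=\iota(T^i\omega)$, $0\le i<n$, for a measurable map $\iota:\Omega\to X\times Y$. Let $L$ be a loss, let $\mathcal R(f):=\E L(X_0,Y_0,f(X_0))$ be the risk, and let $f^*$ be a Bayes decision function. Write $L\circ f$ for $(x,y)\mapsto L(x,y,f(x))$, and put $h_f:=(L\circ f-L\circ f^*)\circ\iota$. For brevity we consider a finite hypothesis set $\mathcal F$.

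\begin{theorem}\label{thm:erm}
Let Assumption \ref{ass} hold, and let $A\ge0$, $V\ge1$, $\vartheta\in[0,1]$. Suppose that all $f\in\mathcal F$ satisfy $\|h_f\|_\infty\le1$, $\|h_f-\E h_f\|\le A$, and $\E h_f^2\le V(\E h_f)^\vartheta$. Define $\Gamma_n$ with $B=2$. Then, for $\tau\ge1$, with probability at least $1-4e^{-\tau}$, every minimizer $\hat f$ of the empirical risk over $\mathcal F$ satisfies
\[
\mathcal R(\hat f)-\mathcal R(f^*)\le3\min_{f\in\mathcal F}\bigl(\mathcal R(f)-\mathcal R(f^*)\bigr)+4\left(\frac{16V\,\Gamma_n(\tau+\log|\mathcal F|)}n\right)^{\frac1{2-\vartheta}}.
\]
\end{theorem}

\begin{example}
Consider least squares regression with $X=[0,1]^d$ and $Y=[0,1]$, so that $\vartheta=1$. Let $\|\cdot\|$ be the Lipschitz semi-norm, let $\iota$ be Lipschitz, and let $f^*$ lie in a H\"older ball of $[0,1]$-valued functions of smoothness $t\ge1$. This ball has a $\delta$-net $\mathcal F$ for the supremum norm with $\log|\mathcal F|=O(\delta^{-d/t})$, and the minimum above is at most $\delta^2$. For $\gamma=1$, the choice $\delta=n^{-1/(2t+d)}$ gives the rate
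\[
n^{-\frac{2t}{2t+d}}\exp\bigl(O(\sqrt{\log n})\bigr).
\]
Thus the minimax exponent for independent data, which \cite{HS} attains with support vector machines under \eqref{eq:L1}, is attainable under Assumption \ref{ass} as well.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the upper bounds in Section \ref{sec:main}}

The first lemma corresponds to the estimate for products in \cite{HS}. We stop the product once it is large, which keeps the test functions bounded.

\begin{lemma}\label{lem:prod}
Let $\mathcal Z$ be as in Theorem \ref{thm:general}. Let $f\in\cC(Z)$ be positive, with $\E_Pf\ge1$ and $\|f\|_\cC\le D$. For integers $k,q\ge1$ and $t\ge0$, put $\theta:=\E_Pf+d_kD$. Then, for all $z>0$,
\[
\E\min\Bigl\{z,\ \theta^{-q}\prod_{i=0}^{q-1}f(Z_{t+ik})\Bigr\}\le1+zqD\eta_k.
\]
\end{lemma}

\begin{proof}
List the factors $f(Z_{t+ik})$ as $F_1,\dots,F_q$ in increasing order of time, or in decreasing order in the time-reversed case. Let $W_0:=1$. Put $W_i:=W_{i-1}F_i/\theta$ if $W_{i-1}\le z$, and $W_i:=W_{i-1}$ otherwise. The minimum in the statement is at most $W_q$.

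The variable $\varphi:=W_{i-1}\mathbf 1\{W_{i-1}\le z\}$ is a function of $F_1,\dots,F_{i-1}$ with values in $[0,z]$. Therefore \eqref{eq:weak} gives $\E\varphi F_i\le\theta\,\E\varphi+zD\eta_k$. Since $\theta\ge1$, we obtain
\[
\E(W_i-W_{i-1})=\E\varphi(F_i/\theta-1)\le zD\eta_k.
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $q_j:=Q_j/Q_{j-1}$ for $j<J$, $q_J:=\lfloor n/k_J\rfloor$, and $m_{J+1}:=q_Jk_J$. Then $m_{j+1}=q_jk_j$ for all $j\le J$. Since $k_J=\kappa mQ_{J-1}$, we have
\begin{equation}\label{eq:rem}
|S_n-S_{m_{J+1}}|\le k_JB\le\kappa mB\tau,\qquad q_1\cdots q_J\le\frac n{\kappa m}.
\end{equation}
If $q_J=0$, the event in \eqref{eq:general} is therefore empty. So assume $q_J\ge1$, and let
\[
\lambda:=\min\Bigl\{\frac1v\sqrt{\frac\tau{n\kappa}},\ \frac1{\kappa mB}\Bigr\},\qquad\lambda_j:=\lambda a_j\cdots a_J,\qquad\lambda_{J+1}:=\lambda.
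\]
For $j\le J$ we have $\lambda_jm_jB=\lambda\kappa mBQ_{j-1}\le Q_{j-1}$. By \eqref{eq:exp}, the function $f_j:=\exp(\lambda_jh_{m_j})$ satisfies
\[
\|f_j\|_\cC\le e^{Q_{j-1}}\Bigl(1+Q_{j-1}\frac{A_{m_j}}B\Bigr)\le e^{2Q_{j-1}}\Bigl(1+\frac{A_{m_j}}B\Bigr)=:D_j.
\]
Put $\psi_j:=\log\E_Pf_j=\log\E\exp(\lambda_jS_{m_j})$ and $\theta_j:=\E_Pf_j+d_{k_j}D_j$. Jensen's inequality gives $\E_Pf_j\ge1$, and hence $\log\theta_j\le\psi_j+d_{k_j}D_j$.

\textbf{Passing to the next level.}
For $0\le r<a_j$, let $\Pi_{j,r}:=\prod_{i=0}^{q_j-1}f_j(Z_{rm_j+ik_j})$. The blocks of length $m_j$ that start at the times $rm_j+ik_j$ partition $\{0,\dots,m_{j+1}-1\}$. As $\lambda_j=a_j\lambda_{j+1}$, we have almost surely
\begin{equation}\label{eq:amgm}
\exp(\lambda_{j+1}S_{m_{j+1}})=\prod_r\Pi_{j,r}^{1/a_j}\le\frac1{a_j}\sum_r\Pi_{j,r}.
\end{equation}
Let $j<J$. Then $\Pi_{j,r}\le e^{q_jQ_{j-1}}=e^{Q_j}$, so for $z=e^{Q_j}$ the truncation in Lemma \ref{lem:prod} has no effect. Thus $\E\Pi_{j,r}\le\theta_j^{q_j}(1+e^{Q_j}q_jD_j\eta_{k_j})$, and \eqref{eq:amgm} yields
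\begin{equation}\label{eq:rec}
\psi_{j+1}\le q_j\psi_j+q_jD_j\bigl(d_{k_j}+e^{Q_j}\eta_{k_j}\bigr).
\end{equation}
At the first level, $\lambda_1=\kappa\lambda$ and $|\lambda_1S_m|\le1$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $\psi_1\le\kappa^2\lambda^2mv^2$. Iterating \eqref{eq:rec} and using \eqref{eq:rem}, we arrive at
\begin{equation}\label{eq:top}
q_J\log\theta_J\le n\kappa\lambda^2v^2+\Delta-\Delta',\qquad\Delta':=\frac n{\kappa m}D_Ja_Je^\tau\eta_{k_J}\le\Delta.
\end{equation}

\textbf{The last level.}
Let $E$ be the event $\{\lambda S_{m_{J+1}}>n\kappa\lambda^2v^2+\tau\}$, and put $z:=a_Je^{\tau-\Delta+\Delta'}$. On $E$, \eqref{eq:amgm} and \eqref{eq:top} give $\sum_r\theta_J^{-q_J}\Pi_{J,r}>z$, and consequently $\sum_r\min\{z,\theta_J^{-q_J}\Pi_{J,r}\}\ge z$. By Markov's inequality and Lemma \ref{lem:prod},
\[
\mu(E)\le\frac{a_J}z+a_Jq_JD_J\eta_{k_J}\le e^{-\tau}\bigl(e^{\Delta-\Delta'}+\Delta'\bigr)\le e^{\Delta-\tau}.
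\]
Outside $E$ we have $S_{m_{J+1}}\le n\kappa\lambda v^2+\tau/\lambda\le2v\sqrt{n\kappa\tau}+\kappa mB\tau$. Together with \eqref{eq:rem}, this proves \eqref{eq:general}.
\end{proof}

From now on Assumption \ref{ass} is in force, so that $d_k=0$ and $A_m=\Lambda^m(A+B)$.

\begin{lemma}\label{lem:K}
There is an integer $K=K(b,c,\gamma,\Lambda)\ge2$ with the following property. If $\ell\ge\ell(B)$ and a blocking scheme satisfies
\begin{equation}\label{eq:adm}
k_j\ge K\max\{m_j,Q_j,\ell\}^{1/\gamma},\qquad1\le j\le J,
\end{equation}
then $\Delta\le(n/\kappa)e^{-5\ell}$.
\end{lemma}

\begin{proof}
Let $y_j$ be the maximum in \eqref{eq:adm}. Since $\gamma\le1$, \eqref{eq:adm} forces $a_j\ge2$ for all $j$, and so $y_j\ge m_j\ge j$. We have $1+A_{m_j}/B\le\Lambda^{m_j}e^\ell$. Moreover, $a_j\eta_{k_j}\le k_j\eta_{k_j}\le c'\exp(-bk_j^\gamma/2)$ with $c'=c'(b,c,\gamma)$. The $j$-th summand in the definition of $\Delta$ is therefore at most
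\[
c'\exp\bigl((\log\Lambda+4-bK^\gamma/2)\,y_j\bigr)\le e^{-6y_j}\le e^{-5\ell-j},
\]
if $K$ is large enough. Summing over $j$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:scheme}
For all $\tau,\ell\ge1$ there is a blocking scheme for $\tau$ with $m=1$ that satisfies \eqref{eq:adm} and
\[
\kappa\tau\le\begin{cases}(4K)^{1/(1-\rho)}\,\ell^{1/\gamma}\,\tau^{1/\rho},&\gamma<1,\\ 2K^2\ell\,\tau\exp\bigl(\sqrt{2\log K\log\tau}\bigr),&\gamma=1.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{(i)} Let $\gamma=1$. Put $a_1:=K\lceil\ell\rceil$ and $a_j:=K$ for $j\ge2$. Define $Q_j:=\min\{m_j,\tau\}$ recursively, and let $J$ be the first index with $m_J\ge\tau$. Then $m_1=Q_1=1$, and $m_j=K^{j-1}\lceil\ell\rceil Q_{j-1}$ for $j\ge2$. This is a blocking scheme, and it satisfies \eqref{eq:adm}. For $j<J$ we have $Q_j\ge K^{j-1}Q_{j-1}$. Hence $\tau\ge K^{(J-1)(J-2)/2}$, and so $J\le2+\sqrt{2\log\tau/\log K}$. Since $\kappa=K^J\lceil\ell\rceil$, the bound follows.

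\emph{(ii)} Let $\gamma<1$ and $M:=(4K)^{1/(1-\rho)}\ell^{1/\gamma}$, so that $4KM^\rho\le M$. By induction on $\lceil\tau\rceil$ we construct a scheme satisfying \eqref{eq:adm} and $\kappa\tau\le M\tau^{1/\rho}$, in which $Q_0,\dots,Q_{J-1}$ are powers of two.

If $\tau<M$, take $J=1$ and $a_1=\lceil K\max\{\tau,\ell\}^{1/\gamma}\rceil$. For $\tau\le\ell$ we get $\kappa\tau\le2K\ell^{1/\gamma}\tau\le M\tau^{1/\rho}$. For $\ell<\tau<M$, \eqref{eq:rho} gives
\[
\kappa\tau\le2K\tau^{1+1/\gamma}=2K\tau^\rho\tau^{1/\rho}\le M\tau^{1/\rho}.
\]

If $\tau\ge M$, let $Q$ be the largest power of two with $Q\le(\tau/M)^\rho$. Then $1\le Q<\tau$, so a scheme for $Q$ has already been constructed. Let $J-1$ be its number of levels and $\kappa'$ its loss factor. We add a level with $Q_J:=\tau$. The divisibility condition holds because $Q_0,\dots,Q_{J-1}$ are non-decreasing powers of two. The new block length is $m_J=\kappa'Q\le MQ^{1/\rho}\le\tau$, and we also have $\ell\le M\le\tau$. Let $k_J$ be the smallest multiple of $m_J$ with $k_J\ge K\tau^{1/\gamma}$. Then \eqref{eq:adm} holds and $k_J\le2K\tau^{1/\gamma}$. Using \eqref{eq:rho} again, we find
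\[
\kappa\tau=\frac{k_J\tau}Q\le4KM^\rho\,\tau^{1+1/\gamma-\rho}\le M\tau^{1/\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the scheme of Lemma \ref{lem:scheme} with $\ell=\ell_n$. Then $\kappa\tau\le\Gamma_n(\tau)$ if $C$ is large enough, and $\Delta\le ne^{-5\ell_n}\le\log2$ by Lemma \ref{lem:K}. So \eqref{eq:main2} follows from Theorem \ref{thm:general} with $v=\sigma$.

To prove \eqref{eq:main}, put
\[
\ell:=\ell(\eps),\qquad y:=\frac{\eps^2}{\sigma^2+\eps B},\qquad x:=\frac{ny}{C\ell^{1/\gamma}},\qquad\tau:=\Phi(x).
\]
If $\tau\le1$, the right-hand side of \eqref{eq:main} exceeds one. Otherwise $1<\tau\le x$. We then have $\tau^{1/\rho}=x$ if $\gamma<1$, and $\tau e^{C\sqrt{\log\tau}}\le x$ if $\gamma=1$. For $C$ large in terms of $K$ and $\gamma$, Lemma \ref{lem:scheme} thus provides a scheme with $\kappa\tau\le ny/8$. Replacing $a_J$ by an integer multiple preserves \eqref{eq:adm}, so we may assume that
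\[
ny/16\le\kappa\tau\le ny/8.
\]
Since $y\ge\eps^2/(2B^2)$ and $B/\eps\le e^{\ell-1}$, Lemma \ref{lem:K} gives
\[
\Delta\le32\tau(B/\eps)^2e^{-5\ell}\le32e^{-5}\tau\le\tau/2.
\]
Finally, the threshold in \eqref{eq:general} is at most $\sigma\sqrt{y/2}+By/4\le\eps/\sqrt2+\eps/4<\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Take $m:=\lceil\ell_n+\tau^\xi\rceil$, $a_j:=K$ and $Q_j:=\min\{m_j,\tau\}$, and let $J$ be the first index with $m_J\ge\tau$. This scheme satisfies \eqref{eq:adm} with $\ell=\ell_n$, so $\Delta\le\log2$. From $m_j\ge mQ_{j-1}$ we get $m_j\ge m^j$ for $j\le J$. Hence $J\le\lceil1/\xi\rceil$ and $\kappa\le K^{\lceil1/\xi\rceil}$, and \eqref{eq:var} follows from Theorem \ref{thm:general}.

For the last assertion, note that $|\cor(h,h\circ T^k)|\le\min\{\sigma^2,c(A+B)^2e^{-bk}\}$. We sum the first bound over $k\le2\ell(\sigma)/b$ and the second over the remaining $k$. This gives $\E S_m^2/m\le C(b,c)\sigma^2\ell(\sigma)$.
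\end{proof}

\begin{proof}[Proof of Remark \ref{rem:inv}]
Let $f$ be as in Lemma \ref{lem:prod}, with $f\ge e^{-Q}$ for some $Q\ge0$. For $k\ge2$, put $s:=\lfloor k/2\rfloor$ and $\tilde f:=\E(f\circ T^s\mid\mathcal S)$. For bounded $\mathcal S$-measurable $g$ we have
\[
|\cor(\tilde f,g\circ T^k)|=|\cor(f,g\circ T^{k-s})|\le\eta_sD\|g\|_\infty.
\]
Every function of the variables $\tilde f\circ T^{i'k}$ with $i'>i$ has the form $g\circ T^{(i+1)k}$ with an $\mathcal S$-measurable $g$. The proof of Lemma \ref{lem:prod} therefore applies to $\tilde f$, with $\eta_s$ in place of $\eta_k$.

By \eqref{eq:stable}, $\E|\log\tilde f-\log(f\circ T^s)|\le e^QD\eta_s$. Since $x\mapsto\min\{z,e^x\}$ is $z$-Lipschitz and $\mu$ is invariant, Lemma \ref{lem:prod} holds for $f$ itself with $2e^Q\eta_s$ in place of $\eta_k$. At level $j$ we use this with $Q=Q_{j-1}\le y_j$. As $s\ge k/3$, only the value of $K$ in Lemma \ref{lem:K} changes.

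Finally, replacing $h\circ T^k$ by $\E(h\circ T^s\mid\mathcal S)\circ T^{k-s}$ gives $|\cor(h,h\circ T^k)|\le2(A+B)^2\eta_s$. So the bound on $v^2$ persists as well.
\end{proof}

\subsection{Proof of the lower bound in Section \ref{sec:main}}

We start from independent symbols and, on rare occasions, overwrite a long stretch by a random code word. Short windows of this word look independent, even given its earlier part. Yet the whole word depends on few random inputs, so that a prescribed word is comparatively likely. We then apply the same procedure to the symbols that trigger the overwriting, and so on. All intervals below consist of integers.

\begin{lemma}\label{lem:code}
Let $s,R\ge1$ be integers, $N:=sR$, and let $\alpha_1,\dots,\alpha_N$ be distinct non-zero elements of a finite field $\mathbb F$. Let $\chi_l$, $-2R<l\le R$, be independent and uniform on $\mathbb F$, and put
\[
\beta_i:=\sum_{-2R<l\le i/s}\alpha_i^l\,\chi_l,\qquad1\le i\le N.
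\]
Then all $\beta_i$ vanish with probability at least $|\mathbb F|^{-3R}$. Moreover, for $H\subset\{1,\dots,N\}$ with $|H|=r\ge1$:
\begin{enumerate}
\item[(a)] If $r\le2R$, then $(\beta_i)_{i\in H}$ is uniform on $\mathbb F^r$.
\item[(b)] If $i_0\ge1$ and $\min H\ge i_0+sr$, then $(\beta_i)_{i\in H}$ is uniform on $\mathbb F^r$ and independent of $(\beta_1,\dots,\beta_{i_0})$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $3R$ inputs $\chi_l$, which gives the first claim. For any $r$ consecutive exponents $l$, the matrix $(\alpha_i^l)_{i\in H,\,l}$ is invertible, being an invertible diagonal matrix times a Vandermonde matrix. In (a) we use the inputs with $-r<l\le0$. In (b) we use those with $\lfloor i_0/s\rfloor<l\le\lfloor i_0/s\rfloor+r$, none of which occurs in $\beta_1,\dots,\beta_{i_0}$. In both cases the chosen inputs occur in every $\beta_i$ with $i\in H$. So $(\beta_i)_{i\in H}$ is uniform conditionally on all other inputs.
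\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Parameters.}
Let $n_0=u_0$ be a large integer. For $j\ge1$ put
\begin{gather*}
s_j:=8\bigl\lceil n_{j-1}^{1/\gamma-1}\bigr\rceil,\qquad R_j:=\frac{5n_{j-1}}{u_{j-1}},\qquad N_j:=s_jR_j,\\
n_j:=N_jn_{j-1},\qquad u_j:=20n_{j-1},\qquad p_j:=4^{-n_{j-1}}.
\end{gather*}
We have $n_j/u_j=(s_j/4)\,n_{j-1}/u_{j-1}$, so all these ratios are positive integers. In particular, $R_j\ge5$ is an integer and $n_j\ge40n_{j-1}$. Also $n_j\le80n_{j-1}^{1+1/\gamma}$. Since $u_0=n_0$ and $u_{j-1}=20n_{j-2}$ for $j\ge2$, the number $n_j$ is bounded by a fixed polynomial in $u_{j-1}\ge n_0$. For $n_0$ large we thus have, for all $j\ge1$,
\begin{equation}\label{eq:par}
N_j\le n_j<2^{u_{j-1}}\le2^{n_{j-1}},\qquad\text{and hence}\qquad n_jp_j\le2^{-n_{j-1}}.
\end{equation}

\textbf{Alphabets.}
We construct finite probability spaces $(E_j,\pi_j)$ and sets $G_j\subset E_j^{n_j}$ with
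\begin{equation}\label{eq:good}
\pi_j^{\otimes n_j}(G_j)\ge2^{-u_j}.
\end{equation}
Let $\pi_0$ be uniform on $E_0:=\{0,1\}$, and let $G_0:=\{(1,\dots,1)\}$. Suppose that level $j-1$ is given. By \eqref{eq:good} we can write
\[
\pi_{j-1}^{\otimes n_{j-1}}=2^{-u_{j-1}}\nu_0+(1-2^{-u_{j-1}})\nu_1,
\]
where $\nu_0$ is the left-hand side conditioned on $G_{j-1}$, and $\nu_1$ is a probability measure. By \eqref{eq:par}, Lemma \ref{lem:code} applies to $s_j$, $R_j$ and the field with $2^{u_{j-1}}$ elements. Given its variables $\beta_1,\dots,\beta_{N_j}$, draw $N_j$ independent \emph{blocks} in $E_{j-1}^{n_{j-1}}$: the $i$-th from $\nu_0$ if $\beta_i=0$, and from $\nu_1$ otherwise. Their concatenation is a random \emph{word} in $E_{j-1}^{n_j}$.

In both cases of Lemma \ref{lem:code}, the letters of the blocks indexed by $H$ are i.i.d.\ with law $\pi_{j-1}$. In case (b) they are also independent of the first $i_0$ blocks.

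Let $E_j:=\{0,1\}\times E_{j-1}^{n_j}$. Under $\pi_j$, the first component, called the \emph{flag}, equals $1$ with probability $p_j$, and the second is an independent word as above. A symbol with flag $1$ is called \emph{flagged}. Let $G_j$ consist of the sequences in which exactly the first symbol is flagged, and in which all blocks of the word of that symbol lie in $G_{j-1}$. Then
\[
\pi_j^{\otimes n_j}(G_j)\ge p_j(1-n_jp_j)2^{-3R_ju_{j-1}}\ge2^{-17n_{j-1}-1}\ge2^{-u_j}.
\]

\textbf{Processes.}
Fix $J$. Let $\zeta^j_t$, for $0\le j\le J$ and $t\in\mathbb Z$, be independent, with $\zeta^j_t$ of law $\pi_j$. Put $X^J:=\zeta^J$, and define $X^{j-1}$ from $X^j$ as follows. If $X^j$ has no flagged symbol in $(t-n_j,t]$, let $X^{j-1}_t:=\zeta^{j-1}_t$. Otherwise, let $t'$ be the last flagged time in this interval, and let $X^{j-1}_t$ be letter number $t-t'+1$ of the word of $X^j_{t'}$. These processes are stationary, and $X^j$ is independent of $\zeta^0,\dots,\zeta^{j-1}$.

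We claim that
\begin{equation}\label{eq:iid}
\text{any $2n_j$ consecutive symbols of $X^j$ are i.i.d.\ with law $\pi_j$.}
\end{equation}
This is clear for $j=J$. Assume it for some $j\ge1$, and let $I$ be an interval of length $2n_{j-1}$. On $I$, the process $X^{j-1}$ is determined by $\zeta^{j-1}$ and by at most $2n_{j-1}+n_j\le2n_j$ consecutive symbols of $X^j$. Conditionally on their flags, the words of these symbols are independent and have their original law. Each of them contributes to $I$ distinct letters from at most three blocks. So Lemma \ref{lem:code}(a) proves \eqref{eq:iid} for $j-1$.

In particular, $X^j_t$ is flagged with probability $p_j$ for $j\ge1$, and $X^0_t$ is uniform. If $(X^j_1,\dots,X^j_{n_j})\in G_j$, then $(X^{j-1}_1,\dots,X^{j-1}_{n_j})$ is a concatenation of elements of $G_{j-1}$. Descending to level $0$, we conclude from \eqref{eq:good} and \eqref{eq:iid} that
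\begin{equation}\label{eq:run}
\PP(X^0_1=\dots=X^0_{n_j}=1)\ge2^{-u_j},\qquad j\le J.
\end{equation}

\textbf{A window and the past.}
Let $w\ge1$ and $k\ge\max\{2n_0,128w^{1/\gamma}\}$ be integers. Choose $j\ge1$ with $2n_{j-1}\le k<2n_j$, and assume $J>j$. We show that
\begin{equation}\label{eq:win}
|\cor(F,G)|\le12\cdot2^{-w}\|F\|_\infty\|G\|_\infty
\end{equation}
whenever $F$ is a function of $(X^0_t)_{k<t\le k+w}$ and $G$ is a bounded measurable function of $(X^0_t)_{t\le0}$.

Put $m:=n_{j-1}$ and $I:=(k-2m,k+w]\subset[1,\infty)$. Since $n_1+\dots+n_{j-1}<2m$, the variable $F$ is determined by the restrictions of $X^{j-1},\zeta^0,\dots,\zeta^{j-2}$ to $I$. The variable $G$ is determined by their restrictions to $(-\infty,0]$. It suffices to find an event $\mathcal E\in\sigma(\zeta^j,\dots,\zeta^J)$ with $\PP(\mathcal E^c)\le2^{1-w}$ such that, conditionally on $\mathcal E$,
\begin{equation}\label{eq:cond}
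(X^{j-1}_t)_{t\in I}\text{ is i.i.d.\ with law $\pi_{j-1}$ and independent of }(X^{j-1}_t)_{t\le0}.
\end{equation}
Indeed, $F$ and $G$ are then independent given $\mathcal E$. Conditioning on $\mathcal E$ changes the expectation of a variable by at most $2\PP(\mathcal E^c)$ times its supremum norm. Applying this to $FG$, $F$ and $G$ gives \eqref{eq:win}.

\emph{Case $w\le m$.} Let $\mathcal E$ be the event that $X^j$ has no flagged symbol in $(k-2m-n_j,k+w]$. By \eqref{eq:par}, $\PP(\mathcal E^c)\le2n_jp_j\le2^{1-m}\le2^{1-w}$. On $\mathcal E$ we have $X^{j-1}=\zeta^{j-1}$ on $I$. The past $(X^{j-1}_t)_{t\le0}$ is a function of $X^j$ and $(\zeta^{j-1}_t)_{t\le0}$, so \eqref{eq:cond} holds.

\emph{Case $w>m$.} Let $\mathcal E$ be the event that $X^{j+1}$ has no flagged symbol in $(-n_j-n_{j+1},k+w]$. Since $w\le k/128<n_j$, we get $\PP(\mathcal E^c)\le2n_{j+1}p_{j+1}\le2^{1-n_j}\le2^{1-w}$. On $\mathcal E$ we have $X^j=\zeta^j$ on $I':=(-n_j,k+w]$.

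Now condition on $X^{j+1}$, on $(X^j_t)_{t\le-n_j}$, and on the flags in $I'$. On $\mathcal E$, the words at the times in $I'$ and the variables $\zeta^{j-1}_t$ remain independent, with their original laws. For $t\in I$, the symbol $X^{j-1}_t$ is either $\zeta^{j-1}_t$ or a specified letter of one of these words. For $t\le0$ it is of the same form or constant. Different times use different letters. It is therefore enough to show, for each single word, that its letters used in $I$ are i.i.d.\ with law $\pi_{j-1}$ and independent of its letters used in $(-\infty,0]$.

Let $H$ be the set of indices of its blocks that are used in $I$, and assume $r:=|H|\ge1$. As $|I|\le3w$, we have $r\le3w/m+2\le5w/m$. Moreover,
\[
k\ge128\,m^{1/\gamma-1}w\ge8s_jw.
\]
Since $k<2n_j=2s_jR_jm$, this gives $r\le2R_j$. If no letter of the word is used in $(-\infty,0]$, Lemma \ref{lem:code}(a) applies. Otherwise, let $i_0$ be the index of the last block used there. Every time in $I$ exceeds $k-2m$, and blocks have length $m$. Hence
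\[
\min H-i_0\ge\frac km-3\ge\frac{8s_jw}m-3\ge\frac{5s_jw}m\ge s_jr,
\]
and Lemma \ref{lem:code}(b) applies. In either situation, the conditional law of $(X^{j-1}_t)_{t\in I}$, given the past and all the conditioning variables, is $\pi_{j-1}^{\otimes I}$. This proves \eqref{eq:cond}, and with it \eqref{eq:win}.

\textbf{The invariant measure.}
Let $\mu_J$ be the law of $(X^0_0,X^0_{-1},X^0_{-2},\dots)$, and let $\mu$ be a weak limit point of $(\mu_J)$. Probabilities of cylinder sets converge along the corresponding subsequence. So $\mu$ is shift-invariant, $\E h=0$, and \eqref{eq:run} gives
\begin{equation}\label{eq:run2}
\mu(S_{n_j}=n_j)\ge2^{-u_j},\qquad j\ge0.
\end{equation}
Likewise, for $k$ and $w$ as above, \eqref{eq:win} gives
\[
|\cor(F,g\circ T^{k+w})|\le12\cdot2^{-w}\|F\|_\infty\|g\|_\infty
\]
under $\mu$, if $F$ depends only on $x_0,\dots,x_{w-1}$ and $g$ depends on finitely many coordinates. By martingale convergence, this extends to all bounded measurable $g$.

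Given $n\ge\max\{256,4n_0\}$, take $w:=\lfloor(n/256)^\gamma\rfloor$ and $k:=n-w$. Then $k\ge n/2\ge\max\{2n_0,128w^{1/\gamma}\}$. A Lipschitz function $f$ differs from $F(x):=f(x_0,\dots,x_{w-1},0,0,\dots)$ by at most $2^{-w}\|f\|$. Therefore
\[
|\cor(f,g\circ T^n)|\le2^{-w}\bigl(12\|f\|_\infty+2\|f\|\bigr)\|g\|_\infty\le24\cdot2^{-(n/256)^\gamma}\|f\|_\cC\|g\|_\infty.
\]
Enlarging $c$ takes care of the remaining $n$, so \eqref{eq:Linf} holds. The shift is $2$-Lipschitz, so \eqref{eq:reg} holds with $\Lambda=2$.

\textbf{The size of $u_j$.}
Let $\gamma<1$. For $j\ge2$ we have
\[
n_j=\frac{s_jn_{j-1}^2}{4n_{j-2}}\ge\frac{n_{j-1}^{1+1/\gamma}}{n_{j-2}}.
\]
By \eqref{eq:rho}, the numbers $\delta_j:=\log n_j-\rho^{-1}\log n_{j-1}$ thus satisfy $\delta_j\ge\rho\,\delta_{j-1}$. Since $\delta_1\ge-\rho^{-1}\log n_0$, the same lower bound holds for every $\delta_j$. This means that $u_j=20n_{j-1}\le20n_0\,n_j^\rho$.

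Let $\gamma=1$. Then $s_j=8$, $u_j=2^{-j}n_j$, and $n_j=20\cdot2^jn_{j-1}$. Hence $\log n_j=\frac12j^2\log2+O(j)$, so that $j\log2\sim\sqrt{2\log2\cdot\log n_j}$. As $2\log2>1$, we obtain $u_j\le n_j\exp(-\sqrt{\log n_j})$ for all large $j$.

In both cases, the theorem follows from \eqref{eq:run2}.
\end{proof}

\subsection{Proofs of Section \ref{sec:learn}}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
Put $\Gamma:=\Gamma_n(\tau+\log|\mathcal F|)$ and $r:=(16V\Gamma/n)^{1/(2-\vartheta)}$. Since $0\le\E h_f\le1$, we may assume $r\le1$. Write $\E_n$ for the empirical mean. We apply \eqref{eq:main2} to the functions $\pm(h_f-\E h_f)$ with $\sigma^2=\E h_f^2$, ignoring those $h_f$ that vanish almost surely. With probability at least $1-4e^{-\tau}$, all $f\in\mathcal F$ then satisfy
\[
|\E_nh_f-\E h_f|\le\tfrac12(\E h_f)^{\vartheta/2}r^{1-\vartheta/2}+\tfrac14r^{2-\vartheta}\le\tfrac12\E h_f+r.
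\]
On this event,
\[
\tfrac12\E h_{\hat f}\le\E_nh_{\hat f}+r\le\E_nh_f+r\le\tfrac32\E h_f+2r
\]
for every $f\in\mathcal F$, where $\E h_{\hat f}$ stands for $\mathcal R(\hat f)-\mathcal R(f^*)$. This is the assertion.
\end{proof}

\end{document}
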